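# Complex on-site disorder and the memory of a closed system: a mean-field bound, the golden rule, and an order parameter for localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a real symmetric Hamiltonian $H$ made non-Hermitian by independent circular complex Gaussian site energies of variance $\gamma$. For every $H$, we prove that mean-field theory bounds the mean logarithmic potential of the eigenvalues $z_j$ from below. We bound the mean of $|\mathrm{Im}\,z_j|$ on both sides by integrals of the return probability of $H$. For $\|H\|\le1$ and $\gamma\le1/2$, a variational formula gives this mean within a factor $C\log^2(1/\gamma)$. We also obtain two exact laws, in the limit of infinite volume followed by $\gamma\to0$. For stationary lattice Hamiltonians with mean-square summable rows and simple eigenvalues, $\mathrm{Im}\,z_j/\sqrt\gamma$ tends to an explicit Gaussian mixture, which is nontrivial exactly when $H$ has point spectrum. For nearest-neighbour hopping in any dimension $d\ge2$, $\mathrm{Im}\,z_j/\gamma$ becomes uniform on the golden-rule interval. These laws determine the disconnected dissipative spectral form factor on the corresponding time scales.

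*Introduction.—* The dissipative spectral form factor (DSFF) [1] compares the complex spectrum of an open system with random matrix theory. Sen, Kumar, Sarkar and Kulkarni [2] computed it for the elliptic Ginibre unitary ensemble (eGinUE) and related it by scaling to the Hermitian form factor. Rigorous asymptotics followed in [3]. Reference [2] also tests the eGinUE against a crossover power-law banded random matrix (PLBRM), whose non-Hermiticity lies entirely on the diagonal, and reports a mismatch inside the crossover. This raises a basic question. Which property of a closed system determines how fast local gain and loss drive its spectrum off the real axis, and when is the answer that of the eGinUE?

For mean-field noise the limiting density is known from free probability [4,5,6]. For on-site noise, one-dimensional chains are accessible through transfer matrices [7,8]. In higher dimensions there are mean-field and optimal-fluctuation predictions [9]. Upper bounds on imaginary parts follow from time averaging [10]. Lower bounds are harder, because a non-normal spectrum can be much narrower than perturbation theory suggests. The usual remedy [11] requires noise in every matrix entry.

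In this work we answer the question for time-reversal invariant systems. The controlling quantity is the return probability. The main tool is a finite-dimensional inequality which makes the self-consistent Born approximation a rigorous bound. It gives two-sided estimates for every Hamiltonian, whether localized, critical or extended. It also shows that a density of states detects Anderson localization, and it yields the weak-disorder density of the non-Hermitian Anderson model for all $d\ge2$. To our knowledge these results are new.

*Dissipative spectral form factor.—* For eigenvalues $z_1,\dots,z_D$, the disconnected part of the DSFF and the mean width are

$$
\mathcal F_{\rm dis}(t,s)=\frac1D\Big|\mathbb E\sum_j e^{it\,\mathrm{Re}z_j+is\,\mathrm{Im}z_j}\Big|^2,\qquad 
\mathcal W=\frac1D\,\mathbb E\sum_j|\mathrm{Im}\,z_j| .
$$

The function $\mathcal F_{\rm dis}$ governs the dip. Its dependence on $s$ records the spread of the imaginary parts.

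*Crossover model.—* Let $H$ be a real symmetric $D\times D$ matrix, and set

$$
M=H+\sqrt\gamma\,V,\qquad V=\mathrm{diag}(v_x). \tag{1}
$$

The $v_x$ are independent centred complex Gaussians with $\mathbb E|v_x|^2=1$ and $\mathbb Ev_x^2=0$. The eGinUE has the same form, with $V$ replaced by a full Ginibre matrix, $H$ a Gaussian unitary matrix of variance $\tau$, and $\gamma=1-\tau$. Its width is of order $\gamma$.

Write $G(z)=(H-z)^{-1}$ and $Y(E,\eta)=\mathrm{Im}\,G(E+i\eta)$. Here and below, $\mathrm{Im}\,A=(A-A^\dagger)/2i$ for a matrix $A$. The return probability of the closed system is

$$
P(u)=\frac1D\sum_x|\langle x|e^{-iuH}|x\rangle|^2 .
$$

*Calculations and results.—* For a matrix $X$ and a diagonal matrix $\delta\ge0$, define

$$
\mathbf X=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix},\qquad \Phi(X,\delta)=\log|\det(\mathbf X-i\delta)|,
$$

where $\delta$ acts on both blocks. Thus $\Phi(X,0)=\log|\det X|^2$. Let $V_S$ denote the noise restricted to a set $S$ of sites.

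**Theorem 1 (mean-field bound).** *Let $X=X^{T}$ be a complex matrix, and let $\delta\ge0$ be diagonal and supported on $S$. Then*

$$
\mathbb E\log|\det(X+\sqrt\gamma\,V_S)|^2\ \ge\ \Phi(X,\delta)-\frac{\mathrm{Tr}\,\delta^2}{\gamma}. \tag{2}
$$

*Proof.* For a strictly positive diagonal $\delta$, put $\mathbf G=(\mathbf X-i\delta)^{-1}$. Let $\sigma_1,\sigma_3$ be Pauli matrices acting on the block index. We always have $\sigma_3\mathbf G\sigma_3=-\mathbf G^\dagger$, and $X=X^T$ gives $\sigma_1\mathbf G\sigma_1=\mathbf G^T$. Hence the two diagonal entries of $\mathbf G$ at site $x$ are equal and purely imaginary. Write them as $im_x$, where $m_x>0$.

The determinant defining $\Phi$ has constant phase, so differentiation gives

$$
\frac{\partial\Phi}{\partial\delta_x}=2m_x,\qquad 
\frac{\partial^2\Phi}{\partial X_{xx}\,\partial\overline{X_{xx}}}=m_x^2 . \tag{3}
$$

In particular, $\Phi$ increases with $\delta$. Now take $\delta$ as in the theorem and $h>0$. For $0<r<\gamma$, Gaussian integration by parts gives

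$$
\frac{d}{dr}\mathbb E\,\Phi\big(X+\sqrt r\,V_S,\ h+(1-r/\gamma)\delta\big)
=\sum_{x\in S}\mathbb E\Big(m_x^2-\frac{2m_x\delta_x}{\gamma}\Big)\ge-\frac{\mathrm{Tr}\,\delta^2}{\gamma^2}.
$$

Integrate over $r$, and let $h\downarrow0$ by monotone convergence. ∎

For $X=H-z$, maximizing (2) over scalar $\delta$ gives the logarithmic potential of $H$ plus free circular noise [5,6]. For a semicircular spectrum this is the potential of the elliptic law. In this sense, noise on $D$ entries spreads the spectrum at least as much as mean-field noise of the same total variance.

Equation (3) is a site-resolved form of the Hamilton–Jacobi equation of [4,5]. Obtaining a bound by discarding a square follows Guerra's sum rule for spin glasses [12]. The new ingredient is that transposition symmetry supplies the square for diagonal noise.

To turn (2) into a statement about widths, define

$$
\psi(E,\eta)=\max_{\delta\ge0\ \rm diagonal}\Big\{\log\det\big(1+\delta\,Y(E,\eta)\big)-\frac{\mathrm{Tr}\,\delta^2}{2\gamma}\Big\},\qquad
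\Gamma(\eta)=\frac1{\pi D}\int\psi\,dE .
$$

This is a concave problem that involves only the closed system. Also let $b(\eta)=\sup_{x,E}Y_{xx}(E,\eta)$, so that $b(\eta)\le1/\eta$.

**Theorem 2 (width and return probability).** *For every real symmetric $H$ and all $\gamma,\eta>0$,*

$$
\frac{\gamma}{2\,(1+\gamma b(\eta)/\eta)^2}\int_0^\infty\! P(u)e^{-2\eta u}du\ \le\ \Gamma(\eta)\ \le\ \mathcal W\ \le\ \eta+\frac{2\gamma}{\pi^2}\int_0^\infty\! P(u)K_0(\eta u)^2du, \tag{4}
$$

*where $K_0$ is the modified Bessel function. If $\|H\|\le1$ and $\gamma\le1/2$, then, with an absolute constant $C$,*

$$
\sup_\eta\Gamma(\eta)\ \le\ \mathcal W\ \le\ C\log^2(1/\gamma)\,\sup_\eta\Gamma(\eta). \tag{5}
$$

The bounds (4) express a self-consistent golden rule: the width is $\gamma$ times the time spent at the starting site before the inverse width has elapsed.

For example, let $0\le\alpha<1$ and $\eta=\gamma^{1/(2-\alpha)}$. Suppose that the spectral measure of every site gives mass at most $c_1|J|^\alpha$ to each interval $J$ with $|J|\ge\eta$. Suppose also that $\int_0^\infty Pe^{-2\eta u}du\ge c_2\eta^{\alpha-1}$. Then

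$$
\mathcal W\asymp\gamma^{1/(2-\alpha)}, \tag{6}
$$

with constants depending only on $\alpha,c_1,c_2$. A fractal spectral measure therefore changes the crossover exponent.

*Crossover PLBRM and Anderson models.—* Now let $H$ be a random real symmetric matrix on $\mathbb Z^d$, independent of $V$. Assume that its law is translation invariant and that $\mathbb E\sum_yH_{0y}^2<\infty$. In (1) we use its restriction to a cube of $D$ sites. For the infinite system, $P(u)$ denotes $\mathbb E|\langle0|e^{-iuH}|0\rangle|^2$.

For a normalized real eigenvector $\phi$ of the infinite system, let $I_\phi=\sum_x\phi(x)^4$ be its inverse participation ratio. Define a random variable $I$ as follows. Given $H$, it equals $I_\phi$ with probability $\phi(0)^2$, and it equals zero with the remaining probability.

**Theorem 3 (order parameter for localization).** *Assume in addition that all eigenvalues of $H$ are almost surely simple. Let $\xi$ be a standard real Gaussian independent of $I$. For every bounded continuous $f$, and for $f(y)=y^2$,*

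$$
\lim_{\gamma\to0}\ \limsup_{D\to\infty}\ \Big|\frac1D\mathbb E\sum_jf\Big(\frac{\mathrm{Im}\,z_j}{\sqrt\gamma}\Big)-\mathbb Ef\big(\sqrt{I/2}\;\xi\big)\Big|=0. \tag{7}
$$

*The limiting variance is*

$$
\frac12\,\mathbb E\sum_\phi\phi(0)^4=\frac12\lim_{T\to\infty}\frac1T\int_0^TP(u)\,du .
$$

*It is positive if and only if $H$ has point spectrum with positive probability.*

No decay of the eigenvectors is assumed, and different spectral types may coexist. Simplicity holds whenever each $H_{xx}$ is atomless and independent of the other entries. The theorem therefore covers the Anderson model with continuous, square-integrable disorder of any strength in any dimension. It also covers the real PLBRM [13] for every decay exponent $p>1/2$, including the critical value $p=1$. In the limit (7),

$$
D^{-1}\mathcal F_{\rm dis}(0,s/\sqrt\gamma)\to\big(\mathbb E\,e^{-s^2I/4}\big)^2 .
$$

At the other extreme, (4) with $b(\eta)\le1/\eta$ gives

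$$
\liminf_{\gamma\to0}\ \liminf_{D\to\infty}\ \frac{\mathcal W}{\gamma}\ \ge\ \frac12\int_0^\infty P(u)\,du. \tag{8}
$$

By Plancherel's theorem, the eGinUE scaling $\mathcal W=O(\gamma)$ is therefore possible only if $H$ has purely absolutely continuous spectrum. Conversely, if $\int P<\infty$, then (4) with $\eta=\gamma$ gives $\limsup_D\mathcal W=O(\gamma\log^2(1/\gamma))$.

*Crossover on a clean lattice.—* For the simplest extended system, the mean-field bound is asymptotically exact.

**Theorem 4 (golden-rule law).** *Let $H$ be the adjacency matrix of $(\mathbb Z/L\mathbb Z)^d$ with $d\ge2$, and let $\rho$ be the density of states of $\mathbb Z^d$. Let $\gamma\to0$ with any $L\ge\gamma^{-3}$. Then the mean empirical distribution of $(\mathrm{Re}\,z_j,\ \mathrm{Im}\,z_j/\gamma)$ converges weakly to*

$$
\frac1{2\pi}\,\mathbf 1\{|y|\le\pi\rho(E)\}\,dE\,dy. \tag{9}
$$

Consequently,

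$$
D^{-1}\mathcal F_{\rm dis}(t,s/\gamma)\to\Big|\int e^{itE}\,\frac{\sin(\pi\rho(E)s)}{\pi s}\,dE\Big|^2 . \tag{10}
$$

Inserting the semicircle for $\rho$ turns (9) into the eGinUE ellipse, and (10) into the near-Hermitian Bessel form of [2]. The mean of $|y|$ under (9) equals the right side of (8).

*Discussion.—* For the model (1), the crossover is governed by the memory of the closed system. Bound states broaden as $\sqrt\gamma$. Clean lattice waves in $d\ge2$ broaden as $\gamma$, with the same uniform vertical profile as the eGinUE. Fractal spectra lie in between. Unlike the Hermitian density of states, the complex one distinguishes point spectrum from continuous spectrum.

Our lower bounds use transposition symmetry and circular Gaussian noise. The model simulated in [2] has complex Hermitian hopping and box-distributed site energies, and is not covered. We also make no claim about the ramp or the plateau, which depend on two-point correlations.

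---

# Supplemental Material

Section I proves Theorem 2 and Eq. (6). Section II proves Theorem 3, and Section III proves Theorem 4. The symbol $\|\cdot\|_{\rm HS}$ denotes the Hilbert–Schmidt norm, and constants may change from line to line.

## I. Two-sided estimates of the width

For fixed $H$, put

$$
U(z)=\frac1D\,\mathbb E\log\Big|\frac{\det(M-z)}{\det(H-z)}\Big|^2 .
$$

Theorem 1 with $\delta=0$ gives $U\ge0$. For $w\in\mathbb C$, the integral $\int_{-R}^R\log|1-w/E|^2dE$ is bounded in absolute value by $C|w|$, and it tends to $2\pi|\mathrm{Im}\,w|$ as $R\to\infty$. Apply this to every factor of the two determinants. Since $M$ and $\overline M$ have the same law, we obtain

$$
\int U(E+iy)\,dE=\frac{2\pi}D\,\mathbb E\sum_j\big(|\mathrm{Im}\,z_j|-y\big)_+,\qquad y\ge0. \tag{S1}
$$

### A. Lower bounds

For real $E$ we have $\Phi(H-E,\delta)=\log|\det(H-E-i\delta)|^2$. Theorem 1 thus gives, for every $\delta$,

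$$
D\,U(E)\ge\log|\det(1-i\delta G(E))|^2-\mathrm{Tr}\,\delta^2/\gamma .
$$

The rational function $\det(1-i\delta G(z))$ has no zeros or poles in the open upper half-plane, and it tends to $1$ at infinity. The logarithm of its modulus is therefore the Poisson integral of its boundary values. Also,

$$
|\det(1-i\delta G(E+i\eta))|\ge\det(1+\delta Y(E,\eta)),
$$

because $|\det(A+iB)|\ge\det A$ whenever $A>0$ and $B$ is Hermitian.

Hence the Poisson average of $DU$ at $E+i\eta$ is at least $2\psi(E,\eta)$. Integrating over $E$ and using (S1) at $y=0$ gives $\mathcal W\ge\Gamma(\eta)$.

Next take $\delta_x=\theta\gamma Y_{xx}$, where $\theta=(1+\gamma b(\eta)/\eta)^{-1}$. Every eigenvalue $\lambda$ of $\delta Y$ lies in $[0,\gamma b(\eta)/\eta]$, so $\log(1+\lambda)\ge\theta\lambda$. Therefore $\psi\ge\frac12\theta^2\gamma\sum_xY_{xx}^2$. By Plancherel's theorem,

$$
\frac1D\sum_x\int Y_{xx}^2\,dE=\pi\int_0^\infty P(u)e^{-2\eta u}du .
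$$

This proves the first inequality in (4).

### B. Upper bound by the return probability

Write $B=\sqrt\gamma V$ and $G=G(E+i\eta)=|G|^{1/2}O|G|^{1/2}$, with $O$ unitary. Applying $\log s\le s-1$ to squared singular values gives, for any matrix $K$,

$$
\log|\det(1+K)|^2\le2\,\mathrm{Re}\,\mathrm{Tr}K+\|K\|_{\rm HS}^2 .
$$

The choice $K=O|G|^{1/2}B|G|^{1/2}$ yields

$$
D\,U(E+i\eta)\le\gamma\sum_x(|G|_{xx})^2 . \tag{S2}
$$

The Fourier transform of $(E^2+\eta^2)^{-1/2}$ is $2K_0(\eta|u|)$. The integral of (S2) over $E$ is thus at most $(4\gamma D/\pi)\int_0^\infty P(u)K_0(\eta u)^2du$. Together with (S1), this proves the last inequality in (4).

For (6), a dyadic decomposition gives $b(\eta')\le C\eta'^{\alpha-1}$ for $\eta'\ge\eta$. The lower bound then follows from (4). For the upper bound, insert into (S2) the estimates

$$
|G(E+i\eta)|\le C\sum_{k\ge0}Y(E,2^k\eta),\qquad \int Y_{xx}(E,\eta')^2\,dE\le\pi b(\eta') .
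$$

The $L^2(dE)$ norms are bounded by a geometric series. Hence $\mathcal W\le\eta+C\gamma\eta^{\alpha-1}\le C\eta$.

### C. Upper bound by the variational formula

Let $\|H\|\le1$ and $\gamma\le1/2$, and put $\ell=\log(1/\gamma)$.

We first split $Y$ into a part with small diagonal and a part of small rank. The maximizer defining $\psi$ satisfies $\delta_x=\gamma Z_{xx}$, where $Z=(Y^{-1}+\delta)^{-1}$. Let $\lambda_j$ be the eigenvalues of $A=Y^{1/2}\delta Y^{1/2}$. Then

$$
q:=\gamma\sum_xZ_{xx}^2=\sum_j\frac{\lambda_j}{1+\lambda_j},\qquad \psi=\sum_j\log(1+\lambda_j)-\frac q2\ge\frac q2 .
$$

Put $Y'=Y^{1/2}\mathbf 1(A\le1)Y^{1/2}$, so that $0\le Y'\le2Z$. We obtain

$$
\gamma\sum_x(Y'_{xx})^2\le8\psi,\qquad Y-Y'\ge0,\qquad \mathrm{rank}(Y-Y')\le4\psi .
$$

Fix $|E|\le2$. Let $\eta_k=2^k\gamma$, stopping at the first $k$ with $\eta_k\ge1$. There are $O(\ell)$ such scales, and

$$
|G(E+i\gamma)|\le 8\sum_kY(E,\eta_k)=:N+R .
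$$

Here $N$ collects the parts $Y'$ and $R$ collects the remainders. With $\Sigma=\sum_k\psi(E,\eta_k)$, these positive semidefinite matrices satisfy

$$
\gamma\sum_xN_{xx}^2\le C\ell\,\Sigma,\qquad r:=\mathrm{rank}\,R\le4\Sigma,\qquad \|N+R\|\le C/\gamma .
$$

Let $F$ be the $2D\times D$ matrix with blocks $N^{1/2}$ and $R^{1/2}$. Since $|G|\le F^\dagger F$, we can write $G=F^\dagger QF$ with $\|Q\|\le1$. Set

$$
K=QFBF^\dagger,\qquad K'=Q\,(N^{1/2}BN^{1/2}\oplus0).
$$

Then $\det(1+BG)=\det(1+K)$ and $\mathrm{rank}(K-K')\le2r$. The decreasingly ordered singular values therefore obey $s_{j+2r}(1+K)\le s_j(1+K')$, and

$$
\sum_{j>2r}\log s_j(1+K)^2\le2\,\mathrm{Re}\,\mathrm{Tr}K'+\|K'\|_{\rm HS}^2+2r .
$$

For the largest $2r$ singular values use $\log s^2\le3\ell+\gamma^3s^2$, together with $\mathbb E\|1+K\|_{\rm HS}^2\le CD/\gamma$. Taking expectations gives

$$
D\,U(E+i\gamma)\le C\ell\,\Sigma+CD\gamma^2 .
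$$

For $|E|>2$, (S2) gives $U\le\gamma/(|E|-1)^2$. By (S1),

$$
\mathcal W\le C\gamma+C\ell^2\sup_\eta\Gamma(\eta).
$$

Finally, $P(u)\ge\cos^2u$ for $0\le u\le1$, so (4) gives $\Gamma(1)\ge c\gamma$. This proves (5). ∎

## II. The limit law for stationary Hamiltonians

### A. Preliminaries

*Self-adjointness.* Let $\Pi$ project onto $\ker(H^*-i)$, where $H$ is defined on finitely supported vectors. Then $\sum_yH_{0y}\Pi_{y0}=i\Pi_{00}$. The left side is absolutely integrable. By stationarity, its expectation equals its complex conjugate. Hence $\Pi=0$ almost surely, and the real operator $H$ is essentially self-adjoint.

Restrictions to boxes that exhaust $\mathbb Z^d$ therefore converge to $H$ in the strong resolvent sense. Seen from a uniformly chosen site, our cubes exhaust $\mathbb Z^d$ in probability. In particular, their mean return probabilities $P_D(u)$ converge to $P(u)$. This also justifies (8).

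*Simplicity* (compare [14]). Suppose that each $H_{xx}$ is atomless and independent of the other entries. The eigenvalues that have an eigenvector vanishing at $x$ form a countable set which does not depend on $H_{xx}$.

For a fixed energy, at most one value of $H_{xx}$ admits an eigenvector that is nonzero at $x$. Indeed, eigenvectors $\phi,\phi'$ for two values $h,h'$ satisfy $(h-h')\phi(x)\phi'(x)=0$. A multiple eigenvalue has eigenvectors of both kinds at some site, so it occurs with probability zero.

*Reweighting.* Insert $1=\sum_x\phi(x)^2$ and translate by $-x$. For $f\ge0$ this gives

$$
\mathbb E\sum_\phi\frac{\phi(0)^4}{I_\phi}f(I_\phi)=\mathbb E\sum_\phi\phi(0)^2f(I_\phi). \tag{S3}
$$

In particular, $\mathbb EI=\mathbb E\sum_\phi\phi(0)^4$. By Wiener's theorem, this is the long-time average of $P$.

Throughout this section, $\varepsilon=\sqrt\gamma$.

### B. Upper bound on the second moment

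We use conjugation by time averages, as in [10], inside the cube. Write $B=\varepsilon V=B'+B''$, where $B'$ keeps the entries with $|v_x|\le R$. Let $B'(u)=e^{iuH}B'e^{-iuH}$, and let $B'_T$ be its average over $[0,T]$. Put

$$
K=-i\int_0^T(1-u/T)B'(u)\,du .
$$

Then $[K,H]=B'_T-B'$ and $\|K\|\le\varepsilon RT$. Use $e^KHe^{-K}-H=\int_0^1e^{sK}[K,H]e^{-sK}ds$. When $\varepsilon RT\le1$, this gives

$$
\|e^KMe^{-K}-H-B'_T-B''\|_{\rm HS}\le C\varepsilon RT\,\|B\|_{\rm HS}.
$$

The Schur decomposition gives $\sum_j(\mathrm{Im}\,z_j)^2\le\|\mathrm{Im}(e^KMe^{-K})\|_{\rm HS}^2$. The truncated entries are independent and centred, so

$$
\frac1D\,\mathbb E\|\mathrm{Im}\,B'_T\|_{\rm HS}^2\le\frac{\gamma}{2T^2}\int_0^T\!\!\int_0^TP_D(u-u')\,du\,du' .
$$

Let $D\to\infty$, then $\gamma\to0$, and then $R,T\to\infty$. We obtain

$$
\limsup_{\gamma\to0}\limsup_{D\to\infty}\frac1{\gamma D}\,\mathbb E\sum_j(\mathrm{Im}\,z_j)^2\le\frac12\,\mathbb EI. \tag{S4}
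$$

### C. A stability estimate

For a complex symmetric $n\times n$ matrix $g$, let $F_s(g)=\mathbb E\log|\det(1+\sqrt s\,Vg)|^2$.

**Lemma S1.** *Let $g,g'$ be complex symmetric, with $g$ invertible. For $0<\theta,\kappa<1$,*

$$
F_1(g)\ge F_{1-\theta}(g')-\frac{\kappa^2n}{\theta}-\frac{C\sqrt n}{\kappa}\|g-g'\|_{\rm HS}.
$$

*Proof.* Put

$$
\mathbf g=\begin{pmatrix}0&g^\dagger\\g&0\end{pmatrix},\qquad 
\mathbf v=\sqrt{1-\theta}\begin{pmatrix}0&V\\V^\dagger&0\end{pmatrix},\qquad 
\Theta(g)=\log|\det(1+\mathbf g(\mathbf v-i\kappa))| .
$$

For invertible $g$,

$$
\Theta(g)=\Phi(g^{-1}+\sqrt{1-\theta}\,V,\kappa)+\log|\det g|^2 .
$$

Apply Theorem 1 to an independent noise of variance $\theta$. This gives $F_1(g)\ge\mathbb E\Theta(g)-\kappa^2n/\theta$.

Monotonicity of $\Phi$ in $\delta$ gives $\Theta(g')\ge\log|\det(1+\sqrt{1-\theta}\,Vg')|^2$. This extends to singular $g'$ by continuity of the determinants.

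It remains to compare $\Theta(g)$ with $\Theta(g')$. Let $R=(\mathbf v-i\kappa)^{-1}$ and $w=(\mathrm{Im}R)^{-1}=(\mathbf v^2+\kappa^2)/\kappa$. For any Hermitian $\mathbf h$, we have $(R+\mathbf h)^{-1}=w^{1/2}Qw^{1/2}$ with $\|Q\|\le1$. By Hölder's inequality, its Hilbert–Schmidt norm is at most $\|w\|_{\rm HS}$.

Differentiating $\log|\det(R+\mathbf h)|$ along the segment from $\mathbf g'$ to $\mathbf g$ therefore gives

$$
|\Theta(g)-\Theta(g')|\le\sqrt2\,\|w\|_{\rm HS}\|g-g'\|_{\rm HS}.
$$

Since $\mathbb E\|w\|_{\rm HS}\le C\sqrt n/\kappa$, the lemma follows. ∎

### D. Lower bound on the tails

Fix $y,A>0$ and $0<a<1$. For an eigenvector $\phi$ of the infinite system, with eigenvalue $E_\phi$, define its core and truncated participation ratio by

$$
C_\phi=\{x:\phi(x)^2>a\},\qquad I^a_\phi=\sum_{x\in C_\phi}\phi(x)^4 .
$$

Each core has at most $1/a$ sites, and each site lies in at most $1/a$ cores.

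Call $\phi$ *good at $E$* if all of the following hold:

- $|E_\phi-E|\le A\varepsilon$;
- its core is nonempty and lies in the cube;
- its core meets the core of no other eigenvector with eigenvalue within $A\varepsilon$ of $E$.

Let $S=S(E)$ be the union of the good cores. Then $\int|S|\,dE\le2A\varepsilon D/a$.

For $z=E+i\varepsilon y$, let $G_D$ be the resolvent in the cube, and set

$$
g=\varepsilon\,G_D(z)\big|_S,\qquad g'=\bigoplus_{\phi\ \rm good}\frac{\varepsilon\,\phi\phi^T|_{C_\phi}}{E_\phi-z}.
$$

The matrix $g$ is invertible because $\mathrm{Im}\,g>0$. Theorem 1 with $\delta=0$ lets us discard the noise outside $S$, so $DU(z)\ge F_1(g)$. Lemma S1 and the Cauchy–Schwarz inequality then give

$$
\frac1\varepsilon\int U(E+i\varepsilon y)\,dE\ \ge\ \frac1{\varepsilon D}\int F_{1-\theta}(g')\,dE-\frac{2A\kappa^2}{a\theta}-\frac C\kappa\sqrt{\frac{A\Delta}{a}}, \tag{S5}
$$

where $\Delta=(\varepsilon D)^{-1}\int\|g-g'\|_{\rm HS}^2\,dE$.

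*The error term.* Let $\phi$ be good at $E=E_\phi+\varepsilon e$, and let $x\in C_\phi$. Column $x$ of $g-g'$ has norm at most

$$
\Big\|\varepsilon G_D(z)|x\rangle+\frac{\phi(x)\,\phi}{e+iy}\Big\|+\frac1y\|\phi\,\mathbf 1_{S'}\| .
$$

Here $S'$ is the union of the cores of all other eigenvectors with eigenvalue within $2A\varepsilon$ of $E_\phi$.

The first term tends to zero as $D\to\infty$ and then $\varepsilon\to0$. This follows from strong resolvent convergence, the spectral theorem and the simplicity of $E_\phi$. The set $S'$ decreases to the empty set, since each site lies in finitely many cores. So the second term also tends to zero.

The column norm is at most $2/y$, each site belongs to at most $1/a$ cores, and $|e|\le A$. Stationarity and bounded convergence now give $\lim_{\varepsilon\to0}\limsup_D\mathbb E\Delta=0$.

*The main term.* Each block of $g'$ has rank one, and $\sum_{C_\phi}v_x\phi(x)^2$ is a circular Gaussian of variance $I^a_\phi$. Thus

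$$
F_{1-\theta}(g')=\sum_{\phi\ \rm good}f\Big(\frac{E-E_\phi}{\varepsilon},(1-\theta)I_\phi^a\Big),\qquad 
f(e,\sigma)=\mathbb E\log\Big|1-\frac{\sqrt\sigma\,v}{e+iy}\Big|^2\ge0 .
$$

By (S1) in dimension one, $\int f(e,\sigma)\,de=2\pi\,\mathbb E(\sqrt{\sigma/2}\,|\xi|-y)_+$.

Insert $1=\sum_{x\in C_\phi}\phi(x)^4/I_\phi^a$ into each term. Once the cube is large and $\varepsilon$ is small, a fixed eigenvector with nonempty core is good for all $|e|\le A$. By Fatou's lemma, the iterated lower limit of the expected main term in (S5) is at least

$$
\mathbb E\sum_{\phi:\,0\in C_\phi}\frac{\phi(0)^4}{I_\phi^a}\int_{-A}^Af\big(e,(1-\theta)I_\phi^a\big)\,de .
$$

Let $\kappa\to0$, then $A\to\infty$, and finally $\theta,a\to0$. Equations (S1) and (S3) give

$$
\liminf_{\gamma\to0}\liminf_{D\to\infty}\frac1D\,\mathbb E\sum_j\Big(\frac{|\mathrm{Im}\,z_j|}{\sqrt\gamma}-y\Big)_+\ \ge\ \mathbb E\big(\sqrt{I/2}\,|\xi|-y\big)_+ . \tag{S6}
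$$

### E. Identification of the limit

Take $\gamma_n\to0$. Take any $D_n$ growing fast enough that (S4), and (S6) for all rational $y>0$, hold along the sequence. By (S4), the mean laws of $\mathrm{Im}\,z_j/\sqrt{\gamma_n}$ are tight and uniformly integrable.

Any subsequential limit $\zeta$ is symmetric and satisfies

$$
\mathbb E\zeta^2\le\tfrac12\mathbb EI,\qquad \mathbb E(|\zeta|-y)_+\ge\mathbb E(\sqrt{I/2}\,|\xi|-y)_+\quad(y>0).
$$

Since $\mathbb E\zeta^2=2\int_0^\infty\mathbb E(|\zeta|-y)_+\,dy$, all these inequalities are equalities. Hence $\zeta$ has the law of $\sqrt{I/2}\,\xi$. The second moments converge by (S4) and Fatou's lemma. This proves Theorem 3. ∎

## III. The golden-rule law

Let $\omega(k)=2\sum_{j=1}^d\cos k_j$. Fix a compact interval $J\subset(-2d,2d)$ that contains no critical value of $\omega$. Let $z=E+i\gamma y$, with $E\in J$ and $y$ in a compact subset of $\mathbb R\setminus\{0\}$.

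In this section $\delta$ is a scalar. The quantities $\mathbf G$ and $m_0$ are those of (3), for $X=H-z+\sqrt r\,V$.

### A. Concentration of the Green function

**Lemma S2.** *For each $\kappa>0$, $\mathrm{Var}\,m_0\to0$ as $\gamma\to0$. The convergence is uniform in the above $z$, in $0\le r\le\gamma$, in $\delta\ge\kappa\gamma$ and in $L\ge\gamma^{-3}$.*

The proof adapts the method of Black, Drogin and Hernández [15] for the Hermitian Anderson model.

*Step 1: reduction of the volume.* The Combes–Thomas estimate gives $|\mathbf G_{xx'}|\le C\delta^{-1}e^{-c\min(\delta,1)|x-x'|}$, regardless of the on-site terms. Put $L_0=\lceil\gamma^{-3}\rceil$. By the resolvent identity, restriction to the box of radius $L_0/3$ changes $m_0$ by a deterministic $o(1)$. We may therefore assume that $L=L_0$.

*Step 2: a bound on the free kernel.* For $\gamma\le\eta\le1/2$, let $a=((H-E)^2+\eta^2)^{-1/2}$. We claim that there is a finite $q>4$, depending only on $J$ and $d$, such that

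$$
\|a|0\rangle\|_{q/2}\le C\log(1/\gamma). \tag{S7}
$$

A regular level set of $\omega$ contains no open piece of an affine hyperplane. Otherwise $\omega$ would be constant on that hyperplane, by analyticity. Each nonzero frequency of the restricted cosines would then have to occur at least twice, up to sign. These $d$ frequencies span a space of dimension $d-1$, which forces $d=2$. The level is then $0$, a critical value.

A smooth compactly supported density on a real-analytic hypersurface with no such flat piece has Fourier transform $O(|x|^{-c})$ for some $c>0$ [16]. This estimate comes from van der Corput's lemma, so by compactness it is uniform over the level sets near $J$.

Split $a$ by a smooth energy cutoff supported near $J$. On $\mathbb Z^d$, the coarea formula bounds the kernel of the near part by $C\log(1/\gamma)(1+|x|)^{-c}$. The other part has a uniformly smooth symbol. This proves (S7) on $\mathbb Z^d$ for large $q$.

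The symbol of $a$ is analytic and $O(1/\eta)$ in a strip of width $c\eta$. Periodizing the kernel with period $L_0$ therefore changes its norm by $o(1)$. This proves the claim.

Young's inequality and (S7) give

$$
a_{00}+\|a^{1/2}\|_{2\to q}^2\le C\log(1/\gamma). \tag{S8}
$$

*Step 3: a form bound on the noise.* Let $\eta_1=\gamma^{1-\beta}$, with a small $\beta>0$, and take $\eta^2=\eta_1^2+\gamma^2y^2$.

For Hermitian $D\times D$ matrices $A_x$ and independent standard real Gaussians $\xi_x$, we have [17]

$$
\mathbb P\Big(\Big\|\sum_x\xi_xA_x\Big\|\ge\lambda\Big)\le2D\exp\Big(-\frac{\lambda^2}{2\|\sum_xA_x^2\|}\Big).
$$

For $A_x=a^{1/2}|x\rangle\langle x|a^{1/2}$, the variance parameter is at most $a_{00}/\eta$. Treat the real and imaginary parts of $V$ separately. Outside an event whose probability is smaller than every power of $\gamma$,

$$
\|a^{1/2}\sqrt r\,Va^{1/2}\|\le\tfrac12 .
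$$

Let $\mathbf X_0$ be the Hermitization of $H-z$. For $\delta\ge\eta_1$ we have $|\mathbf X_0-i\delta|\ge a^{-1}$ on both blocks. On the good event, a Neumann series then gives $\|a^{-1/2}\mathbf Ga^{-1/2}\|\le2$.

For $\delta<\eta_1$, apply to $\mathbf X$ the scalar inequality

$$
\Big|\frac1{\lambda-i\delta}-\frac1{\lambda-i\eta_1}\Big|\le\frac{\eta_1}{\delta}\,\mathrm{Im}\frac1{\lambda-i\eta_1}.
$$

Together these give, for all $\delta\ge\kappa\gamma$,

$$
\|a^{-1/2}\mathbf Ga^{-1/2}\|\le2+2\gamma^{-\beta}/\kappa .
$$

*Step 4: the variance.* Let $w$ be the column of $\mathbf G$ at site $0$ in the first block. On the good event, (S8) gives $\|w\|_q\le C\gamma^{-2\beta}$. The identity $\|w\|_2^2=m_0/\delta$ then gives $\|w\|_2^2\le C\gamma^{-1-2\beta}$.

Put $\vartheta=(q-4)/(q-2)<1$. By Hölder's inequality,

$$
\|w\|_4^4\le\|w\|_2^{2\vartheta}\,\|w\|_q^{q(1-\vartheta)}\le C\gamma^{-\vartheta-8\beta}.
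$$

On the bad event use $\|w\|_4\le1/\delta$.

The derivatives of $m_0$ with respect to $X_{xx}$ are products of entries from the row and the column of $\mathbf G$ at $0$. Corresponding row and column entries have equal moduli, because $\sigma_3\mathbf G\sigma_3=-\mathbf G^\dagger$. The Gaussian Poincaré inequality therefore gives

$$
\mathrm{Var}\,m_0\le Cr\,\mathbb E\|w\|_4^4\le C\gamma^{1-\vartheta-8\beta}.
$$

Choosing $\beta<(1-\vartheta)/8$ proves the lemma. ∎

### B. The limiting potential

Put $\varphi(r,\delta)=D^{-1}\mathbb E\,\Phi(H-z+\sqrt r\,V,\delta)$. By (3) and translation invariance,

$$
\partial_r\varphi=\mathbb Em_0^2,\qquad \partial_\delta\varphi=2\,\mathbb Em_0 .
$$

Solve $\delta'(r)=-\mathbb Em_0(r,\delta(r))$ backwards from $\delta(\gamma)=\kappa\gamma$. Since $0<m_0\le1/\delta$, the solution exists on $[0,\gamma]$ and stays at or above $\kappa\gamma$. Along it,

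$$
\frac{d}{dr}\varphi(r,\delta(r))=\mathrm{Var}\,m_0-\delta'(r)^2 .
$$

Integrate, and use Lemma S2, the Cauchy–Schwarz inequality and monotonicity in $\delta$. This gives the upper bound below. The lower bound is Theorem 1:

$$
\sup_{\delta\ge0}\Big[\varphi(0,\delta)-\frac{\delta^2}\gamma\Big]\le\varphi(\gamma,0)\le\sup_{\delta\ge\kappa\gamma}\Big[\varphi(0,\delta)-\frac{(\delta-\kappa\gamma)^2}\gamma\Big]+o(\gamma). \tag{S9}
$$

For the unperturbed lattice,

$$
\frac{\varphi(0,\gamma\sigma)-\varphi(0,0)}{\gamma}=2\int_{|y|}^{\sqrt{y^2+\sigma^2}}\mathrm{Im}\,G_{00}(E+i\gamma s)\,ds .
$$

The density $\rho$ is smooth near $J$, and the periodization error is exponentially small. The integrand is therefore uniformly bounded, and it tends to $\pi\rho(E)$ locally uniformly in $s$. In particular, the suprema in (S9) are attained at bounded values of $\sigma=\delta/\gamma$.

Let $\gamma\to0$ and then $\kappa\to0$. Uniformly on our compact sets,

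$$
\frac{U(E+i\gamma y)}\gamma\ \to\ \sup_{\sigma\ge0}\Big[2\pi\rho(E)\big(\sqrt{y^2+\sigma^2}-|y|\big)-\sigma^2\Big]=\big(\pi\rho(E)-|y|\big)_+^2 .
$$

### C. The limiting density

Let $f(E,y)$ be smooth and compactly supported in the open set where $y\ne0$ and $E\in(-2d,2d)$ is a regular value of $\omega$. The Laplacian of $\log|z|^2$ is $4\pi$ times the point mass at $0$, so

$$
\frac1D\,\mathbb E\sum_jf\Big(\mathrm{Re}\,z_j,\frac{\mathrm{Im}\,z_j}\gamma\Big)=\frac1{4\pi}\iint\big(\gamma^2\partial_E^2f+\partial_y^2f\big)\,\frac{U(E+i\gamma y)}\gamma\,dE\,dy .
$$

The right side converges to $(2\pi)^{-1}\iint f\,\mathbf 1\{|y|\le\pi\rho(E)\}\,dE\,dy$. This limiting measure gives the open set mass $\int\rho=1$. No mass is lost, so the convergence is weak. This proves Theorem 4. ∎
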